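# Preserving the Lipschitz constant of an implicit layer with polynomially many calls to an inexact solver

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lipschitz guarantee of an implicit layer concerns its exact solution, whereas the map returned by a solver may even be discontinuous. We close this gap at polynomial cost. Suppose a deterministic solver evaluates a 1-Lipschitz map on Euclidean $\mathbb R^d$ to $O(d\gamma^{-2}\log(2d/\gamma)+\log(1/\varepsilon))$ bits. We give a deterministic real-arithmetic algorithm that calls it $O(d^3/\gamma^2)$ times and computes an $O(\varepsilon)$-accurate map that is $(1+\gamma)$-Lipschitz on all of $\mathbb R^d$. Interpolation with fixed weights needs exponentially many calls for such a guarantee.

As a result, the Legendre–Fenchel network of Kinoshita and Toyoizumi can be approximated with exactly its prescribed bi-Lipschitz constants for every Lipschitz convex core, including ReLU cores. The error is proportional to $\gamma$ on bounded sets and the cost is polynomial in $d$ and $1/\gamma$. We also show that a Lipschitz map on the unit cube that is accurately computed by a small circuit is approximated by a ReLU network of polynomial size with almost the same Lipschitz constant. Finally, for nonsmooth cores, every deterministic black-box solver with a dimension-free Lipschitz constant needs $\Omega(d)$ queries.

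## 1 Introduction

### 1.1 Background

Bounds on the sensitivity of a neural network underlie robustness certificates, invertibility and uncertainty estimation. Tight bounds can be obtained by defining the output through an optimization problem. The bi-Lipschitz neural network (BLNN) of Kinoshita and Toyoizumi (2024) does this with the Legendre–Fenchel transformation of a strongly convex network. Two parameters then determine its Lipschitz and inverse Lipschitz constants.

However, the optimization has to stop, and a small error in values gives no control of difference quotients. For smooth cores, Kinoshita and Toyoizumi prove a finite-time Lipschitz bound for gradient descent and leave the inverse bound open (their Theorem 3.5). For general cores and solvers, their estimates degenerate as the two inputs approach each other (their Theorem C.1). They suggest solving at discrete points and interpolating.

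The difficulty with this suggestion is the dimension. Simplicial interpolation uses $d+1$ points but can multiply the Lipschitz constant by $\sqrt d$. The standard constructions that keep the constant use exponentially many points. We ask whether the tight constants of an implicit layer can hold for the map that is actually computed, at polynomial cost.

### 1.2 Contributions

We answer this question positively for every deterministic solver that can reach high precision.

1. We turn such a solver for a 1-Lipschitz map into a $(1+\gamma)$-Lipschitz algorithm with $O(d^3/\gamma^2)$ calls (Theorem 3.2). The solver may be discontinuous and the map nonsmooth.
2. We deduce a forward pass for the BLNN with exactly the prescribed constants, for every Lipschitz convex core (Corollary 3.3). No condition number enters its cost.
3. We show that, for maps accurately computed by Boolean circuits, keeping the Lipschitz constant up to a factor $1+\gamma$ costs a ReLU network only polynomial size (Theorem 3.4).
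4. We prove that fixed interpolation weights require $\exp(\Omega(d/K^2))$ points for Lipschitz constant $K$, and that every deterministic black-box solver requires $\Omega(d/K)$ queries to a ReLU core (Theorems 3.6 and 3.7).

**Organization.** Section 2 sets up the problem and reviews earlier work. Section 3 gives the construction and the results. The appendices contain the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$, $\|\cdot\|_*$ for the Frobenius and nuclear norms. The Jacobian of $f$ is $Df$. The letters $C$ and $c_0$ denote positive absolute constants. Throughout, $0<\gamma,\varepsilon\le1$. Arithmetic operations are exact and include comparison, floor and square root, except in Subsection 3.4, which uses the bit model.

## 2 Preliminaries

### 2.1 Definition

A map $f$ is $(L_1,L_2)$-bi-Lipschitz if its difference quotients $\|f(x)-f(x')\|/\|x-x'\|$ lie in $[L_1,L_2]$.

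**Definition 2.1 (BLNN).** Let $\alpha\ge0$, $\beta>0$, and let $G:\mathbb R^d\to\mathbb R$ be convex. The BLNN with *core* $G$ is $f^*(x)=y^*(x)+\alpha x$, where
$$y^*(x)=\operatorname{argmax}_y\Big\{\langle x,y\rangle-G(y)-\frac{\|y\|^2}{2\beta}\Big\}.$$

Since $x-y^*(x)/\beta\in\partial G(y^*(x))$, monotonicity of $\partial G$ shows that $P(x)=2y^*(x)/\beta-x$ is 1-Lipschitz. Moreover,
$$f^*(x)=\Big(\alpha+\frac\beta2\Big)x+\frac\beta2P(x).\tag{1}$$
If $P$ is replaced by any 1-Lipschitz map, the right side remains $(\alpha,\alpha+\beta)$-bi-Lipschitz and $\alpha$-strongly monotone. Thus one tight Lipschitz bound controls both constants. Tightness matters here, since losing a factor $\sqrt d$ in $P$ can destroy injectivity.

**Definition 2.2.** A map $Q:\mathbb R^d\to\mathbb R^m$ is *$\delta$-coarse* if $\|Q(z)-Q(z')\|\le\|z-z'\|+\delta$ for all $z,z'$.

Any deterministic solver that evaluates a 1-Lipschitz map within $\delta/2$ defines a $\delta$-coarse map.

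### 2.2 Desired Features for a Certified Forward Pass

We seek a guarantee that (a) covers all pairs of real inputs, (b) holds for every core with no failure probability, (c) has tight constants, and (d) has polynomial cost without a smoothness assumption. Point (b) is relevant because the core is trained after the solver has been chosen.

### 2.3 Related Works

**Stability of solvers.** Gradient descent is stable on smooth convex objectives (Hardt et al., 2016), but its iteration count is proportional to the condition number. Nesterov's method can be exponentially unstable (Attia and Koren, 2021), and derivatives propagated through the heavy-ball method can diverge (Bolte et al., 2022). Solving to high accuracy gives stability for perturbations of a prescribed size (Attia and Koren, 2022), which does not give (a).

**Interpolation and extension.** Interpolation on the triangulation of Kuhn (1960) preserves Lipschitz constants for the $\ell_1$ norm on the input. Hong and Kratsios (2024) use this to build regular ReLU approximations. Euclidean constants are preserved by Kirszbraun's (1934) extension from a net, and almost preserved by mollifying and discretizing (Godefroy and Kalton, 2003). Both involve exponentially many values. Local Lipschitz filters (Jha and Raskhodnikova, 2013) repair arbitrary functions on grids and face exponential lower bounds. Our input instead satisfies Definition 2.2. Sampled randomized smoothing (Duchi et al., 2012) gives probabilistic guarantees for a fixed function, which is weaker than (b).

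**Expressive power.** The density of layerwise constrained networks is studied by Anil et al. (2019), Goujon (2026) and Murari et al. (2026). We study size under a bound on the true Lipschitz constant. Fearnley et al. (2022) approximate efficiently computable Lipschitz functions by small piecewise linear circuits, without keeping the constant.

## 3 Adaptive Interpolation

### 3.1 Additional Definitions

Put $\ell=1+\gamma/4$. For an $m\times d$ matrix $A$, let $\Pi A$ be obtained by clipping its singular values at $\ell$. This is the Frobenius projection onto the convex set $\{J:\|J\|\le\ell\}$.

**Definition 3.1.** The *defect* of an orthogonal $d\times d$ matrix $B$ with respect to $A$ is
$$\Delta(A,B)=\sum_{i=1}^d\|UBe_i\|-\|U\|_*,\qquad U=A-\Pi A.$$

The defect vanishes when the columns of $B$ are right singular vectors of $A$. It is $2\sqrt d$-Lipschitz in $A$ for the Frobenius norm, because $A\mapsto A-\Pi A$ is 1-Lipschitz and each of the two terms is $\sqrt d$-Lipschitz in $U$.

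### 3.2 Construction of Lipschitz Functions

For a basis $B$ and a mesh $h$, Lemma A.2 constructs a $C^1$ approximate interpolant $I_{B,h}$ of $Q$ that locally uses $d+1$ values. Its slope along each column of $B$ is at most $\ell$. In other directions the slope may be of order $\sqrt d$.

We average many such interpolants. Each one is aligned with the singular vectors of the Jacobian accumulated so far, so it is well behaved in the directions where that Jacobian is too large. This is the approachability strategy of Blackwell (1956), played at every input simultaneously.

The basis then depends on the input, and changing bases creates additional derivatives. We make these negligible by placing each interpolant on a much finer scale than the previous one, in the manner of Nash (1954). Bases are blended with a partition of unity $\{\varphi^r_c\}_c$ on cubes of side $r$ and center $c$ (Lemma A.3).

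Let $M=\mathrm{poly}(d/\gamma)$ be the constant of Lemmas A.2 and A.3, and set
$$S=\Big\lceil\frac{40d}{\gamma^2}\Big\rceil,\qquad \xi=\frac{\gamma^2}{40},\qquad \Lambda=\Big\lceil\frac{2dM}{\xi}\Big\rceil,\qquad \delta=\varepsilon\Lambda^{-2S-1}.$$

> **Algorithm 1: Adaptive interpolation.** Set $A_0=0$. For $k=1,\dots,S$:
>
> 1. Let $h_k=\varepsilon\Lambda^{-2k}$ and $r_k=\Lambda h_k$.
> 2. For each center $c$ at scale $r_k$, choose by a fixed rule an orthogonal $B_{k,c}$ with $\Delta(A_{k-1}(c),B_{k,c})\le\xi$. Write $I_{k,c}=I_{B_{k,c},h_k}$.
> 3. Define
> $$Y_k=\sum_c\varphi_c^{r_k}I_{k,c},\qquad J_k=\sum_c\varphi_c^{r_k}DI_{k,c},\qquad A_k=\frac1k\sum_{j\le k}J_j.$$
>
> Return $Y(x)=\frac1S\sum_kY_k(x)$. Compute only the terms needed at $x$, and compute each of them once.

**Theorem 3.2.** *The parameter $\delta$ satisfies $\log(\varepsilon/\delta)\le Cd\gamma^{-2}\log(2d/\gamma)$. For every $\delta$-coarse $Q:\mathbb R^d\to\mathbb R^m$, the map $Y$ has the following properties.*

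1. *It is $C^1$, it satisfies $\|DY(x)\|\le1+\gamma$ for all $x\in\mathbb R^d$, and $DY$ is $(1/\delta)$-Lipschitz.*
2. *It satisfies $\|Y(x)-Q(x)\|\le\varepsilon$ for all $x$.*
3. *Both $Y(x)$ and $DY(x)$ are computed deterministically from at most $S(d+1)^2=O(d^3/\gamma^2)$ values of $Q$, with $\mathrm{poly}(d,m,1/\gamma)$ arithmetic operations.*

The proof is in Appendix A. The number of calls does not depend on $m$ or $\varepsilon$.

### 3.3 Implementation of the Forward Pass

The precision required by Theorem 3.2 is polynomial when counted in bits. The ellipsoid method therefore reaches it at polynomial cost.

**Corollary 3.3.** *Let the core $G$ be convex and $L$-Lipschitz, given by a deterministic oracle for values and subgradients. With $\mathrm{poly}(d,1/\gamma,\log(2+L/\varepsilon))$ queries and arithmetic operations, one can evaluate deterministically a $C^1$ map $f$ that is $(\alpha,\alpha+\beta)$-bi-Lipschitz and $\alpha$-strongly monotone on $\mathbb R^d$, and satisfies*
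$$\|f(x)-f^*(x)\|\le\beta\varepsilon+\beta\gamma\big(\|x\|/2+L\big).\tag{2}$$
*Alternatively, one obtains error $\beta\varepsilon$ on all of $\mathbb R^d$, with constants $\alpha-\beta\gamma/2$ and $\alpha+\beta+\beta\gamma/2$.*

The proof is in Appendix A.4. Input convex networks (Amos et al., 2017) with ReLU or softplus activations are Lipschitz, so the corollary covers all their weights.

### 3.4 Expressive Power

The implicit layer can also be replaced by an ordinary feedforward network. Say that a Boolean circuit *computes $P:[0,1]^d\to\mathbb R^m$ to $b$ bits* if, at each point of the cube in $2^{-b}\mathbb Z^d$, it returns a fixed-point binary vector within $2^{-b}$ of the value of $P$. Its size counts its input and output gates.

**Theorem 3.4.** *Let $P:[0,1]^d\to\mathbb R^m$ be 1-Lipschitz and computed to $b$ bits by a circuit of size $s$.*

1. *If $b\ge C\log(2d/(\gamma\varepsilon))$, there is a ReLU network of size $\mathrm{poly}(s,1/\gamma,\log(1/\varepsilon))$ that is $(1+\gamma)$-Lipschitz on $\mathbb R^d$ and within $\varepsilon$ of $P$ on the cube.*
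2. *If $b\ge C(d\gamma^{-2}\log(2d/\gamma)+\log(1/\varepsilon))$, such a network can be constructed deterministically in time polynomial in the same parameters.*

The first part uses random shifts and the second uses Algorithm 1. Dividing the output by $1+\gamma$ gives an exactly 1-Lipschitz network, with additional error at most $\gamma\|P(x)\|$.

**Corollary 3.5.** *Let $G$ be an $L$-Lipschitz ReLU input convex network, and let its weights and $\alpha,\beta$ be rational. In deterministic time polynomial in their bit length, $1/\gamma$ and $\log(1/\varepsilon)$, one can construct a feedforward ReLU network that is $(\alpha,\alpha+\beta)$-bi-Lipschitz on $\mathbb R^d$ and satisfies (2) on $[0,1]^d$.*

Both proofs are in Appendix B.

### 3.5 Computational Complexity

We now give two lower bounds, with $\beta=1$. A *fixed-weight scheme with $T$ points* is an operator
$$\mathcal Sf(x)=\sum_{z\in Z}w_z(x)f(z),$$
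where $Z$ is locally finite, the real weights $w_z$ are locally Lipschitz and sum to one, and at most $T$ of them are nonzero at each $x$. This includes simplicial interpolation and finite averages over shifted or rotated grids, once their random choices have been fixed.

**Theorem 3.6.** *Suppose that, on the unit ball, $\mathcal S(\mathrm{id})$ is within $1/2$ of the identity and $\mathcal Sy^*$ is $K$-Lipschitz for every core that is a maximum of at most $T$ affine functions. Then*
$$K\ge c_0\sqrt{d/\log(2T)}.$$

Hence adaptivity gives an exponential saving. Some dependence on $d$ is nevertheless unavoidable.

**Theorem 3.7.** *Let $d$ be even and consider the 1-Lipschitz ReLU cores*
$$G(y)=d^{-1/2}\sum_{i\le d/2}|\langle u_i,y\rangle-\omega_i|,$$
*with orthonormal $u_i$ and real $\omega_i$. Subgradients use $\operatorname{sign}(0)=0$. Suppose a deterministic algorithm with Borel measurable steps receives $x$ and makes $T$ adaptive value and subgradient queries. If, for every such core, its output is $K$-Lipschitz and within $1/10$ of $y^*$ on the unit ball, then $T\ge d/(48K)$.*

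Without the Lipschitz requirement, subgradient descent reaches this accuracy with a number of queries independent of $d$. Both proofs are in Appendix C.

### 3.6 Discussion

Algorithm 1 meets the four requirements of Subsection 2.2, but its polynomial cost is large and we make no claim of practical efficiency. If inputs are confined to a fixed grid, solving to a precision below the grid spacing already controls difference quotients. Our guarantee covers all real inputs and bounds the Jacobian itself.

The computed map need not be the gradient of a convex function, and it need not depend continuously on the weights of the core. The networks of Theorem 3.4 are certified by their construction, and the products of their layer norms may be large. We do not know whether the high precision in Theorem 3.2, or its polynomial dependence on $1/\gamma$, is necessary.

## 4 Conclusion

A sufficiently accurate deterministic solver can be given the Euclidean Lipschitz constant of the map it approximates, up to a factor $1+\gamma$, with polynomially many calls. This transfers both constants of the BLNN to a finite computation for all Lipschitz convex cores. Fixed interpolation weights cannot achieve this at subexponential cost.

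## References

- B. Amos, L. Xu, J. Z. Kolter. Input convex neural networks. ICML, 2017.
- C. Anil, J. Lucas, R. Grosse. Sorting out Lipschitz function approximation. ICML, 2019.
- A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. arXiv:2102.02167, 2021.
- A. Attia, T. Koren. Uniform stability for first-order empirical risk minimization. arXiv:2207.08257, 2022.
- R. Bhatia. *Matrix Analysis*. Springer, 1997.
- D. Blackwell. An analog of the minimax theorem for vector payoffs. Pacific J. Math., 1956.
- J. Bolte, E. Pauwels, S. Vaiter. Automatic differentiation of nonsmooth iterative algorithms. arXiv:2206.00457, 2022.
- S. Bubeck. Convex optimization: algorithms and complexity. Found. Trends Mach. Learn., 2015.
- J. Duchi, P. Bartlett, M. Wainwright. Randomized smoothing for stochastic optimization. SIAM J. Optim., 2012.
- J. Fearnley, P. Goldberg, A. Hollender, R. Savani. The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM, 2022.
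- G. Godefroy, N. Kalton. Lipschitz-free Banach spaces. Studia Math., 2003.
- G. Golub, C. Van Loan. *Matrix Computations*, 4th ed., 2013.
- A. Goujon. Universality of certifiably 1-Lipschitz ReLU networks. arXiv:2611.37762, 2026.
- M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- M. Hardt, B. Recht, Y. Singer. Train faster, generalize better. ICML, 2016.
- R. Hong, A. Kratsios. Bridging the gap between approximation and learning via optimal approximation by ReLU MLPs of maximal regularity. Preprint, 2024.
- M. Jha, S. Raskhodnikova. Testing and reconstruction of Lipschitz functions with applications to data privacy. SIAM J. Comput., 2013.
- W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math., 1984.
- Y. Kinoshita, T. Toyoizumi. A provable control of sensitivity of neural networks through a direct parameterization of the overall bi-Lipschitzness. NeurIPS, 2024.
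- M. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. Fund. Math., 1934.
- H. Kuhn. Some combinatorial lemmas in topology. IBM J. Res. Dev., 1960.
- D. Murari, T. Furuya, C.-B. Schönlieb. Universal approximation by 1-Lipschitz networks: the vector-valued case. arXiv:2612.03560, 2026.
- J. Nash. $C^1$ isometric imbeddings. Ann. of Math., 1954.
- P. Ostrand. Dimension of metric spaces and Hilbert's problem 13. Bull. AMS, 1965.
- M. Telgarsky. Benefits of depth in neural networks. COLT, 2016.

## A Construction of Lipschitz Functions

### A.1 A Smooth Interpolant with $d+1$ Points

Call the hyperplanes $z_i=p$ and $z_i-z_j=p$, for $p\in\mathbb Z$ and $i\ne j$, *walls*. They cut $\mathbb R^d$ into the simplices of Kuhn's triangulation. The vertices of each simplex form a lattice path with one unit step in each coordinate direction.

The Jacobian of the usual interpolant jumps across walls, whereas Algorithm 1 must predict a Jacobian from its value at a nearby point. The next lemma removes the jumps.

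**Lemma A.1.** *Let $0<\zeta\le1$ and $\eta=\zeta/(100d^2)$. There is a $C^1$ map $\rho:\mathbb R^d\to\mathbb R^d$ such that:*

1. *$\|\rho(x)-x\|_\infty\le1$;*
2. *every row and column of $D\rho$ has $\ell_1$ norm at most $1+\zeta$;*
3. *$D\rho$ is $\mathrm{poly}(d/\zeta)$-Lipschitz;*
4. *every set of $\ell_\infty$ diameter at most $\eta/4$ is mapped into a single closed simplex.*

*Both $\rho$ and $D\rho$ are computable with $\mathrm{poly}(d)$ arithmetic operations.*

*Proof.* Let $a$ be the even 1-periodic function that equals $0$ on $[0,\eta]$, equals $1$ on $[2\eta,1/2]$, and is affine in between. Put
$$g(s)=\frac1{1-3\eta}\int_0^sa,\qquad \psi(s)=s-g(s).$$
Then $g$ is odd and nondecreasing, $g(s+1)=g(s)+1$, and $g=p$ on $[p-\eta,p+\eta]$ for $p\in\mathbb Z$. Also $|\psi|\le2\eta$, $-4\eta\le\psi'\le1$, and $\psi'$ is $(2/\eta)$-Lipschitz.

For $1\le i\le d$ and $t\in\mathbb R^d$, let $\tau=\tau(t)$ solve
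$$\tau+\sum_{l\ne i}\psi(\tau-t_l)=t_i.\tag{3}$$
The left side has derivative at least $1-4d\eta\ge1/2$, so $\tau$ is unique and $C^1$. Define
$$R_i(t)_i=\tau,\qquad R_i(t)_l=\tau+g(t_l-\tau)=t_l+\psi(\tau-t_l)\quad(l\ne i).$$
Let $R_0$ apply $g$ to each coordinate, and set $\rho=R_0\circ R_d\circ\dots\circ R_1$. Each factor moves each coordinate by at most $2d\eta$, which proves part 1.

Put $\kappa_i=1$, $\kappa_l=\psi'(\tau-t_l)$ for $l\ne i$, and $\sigma=\sum_l\kappa_l\ge1/2$. Differentiating (3) gives
$$\nabla\tau=\kappa/\sigma,\qquad DR_i=\operatorname{diag}(1-\kappa_l)+\kappa\kappa^\top/\sigma.$$
We have $\|\kappa\|_1/\sigma\le1+16d\eta$. Row $l$ of this symmetric matrix therefore has $\ell_1$ norm at most
$$1-\kappa_l+|\kappa_l|(1+16d\eta)\le1+16d\eta.$$
The same bound holds for $DR_0$. Since $(1+16d\eta)^{d+1}\le e^{0.32\zeta}\le1+\zeta$, part 2 holds for $\rho$ and all its partial compositions. The displayed formula also shows that each $DR_i$ is $\mathrm{poly}(d/\zeta)$-Lipschitz. The chain rule and part 2 then give part 3.

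For part 4, say that a set *crosses* a wall if it meets both open sides. Follow a set of diameter at most $\eta/4$ through the composition. Its diameter stays at most $\eta/2$. At step $i$, the quantity $t_l-\tau(t)$ varies by at most $3\eta/2<2\eta$. Hence
$$R_i(t)_l-R_i(t)_i=g(t_l-\tau)$$
cannot take values strictly on both sides of an integer. Thus, after step $i$, no wall $z_l-z_i=p$ is crossed.

For $l,l'\ne i$, step $i$ preserves each inequality $t_l-t_{l'}\le p$, because $g$ is monotone and commutes with integer translations. After $R_d$, no wall $z_l-z_{l'}=p$ is therefore crossed. For the same reasons, $R_0$ preserves this property and removes all crossings of the walls $z_l=p$.

Take a point $z$ in the relative interior of the convex hull of the image. The hull lies on one closed side of every wall, and it lies inside every wall through $z$. So any closed simplex containing $z$ contains the hull.

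Finally, (3) is piecewise quadratic with $O(d)$ breakpoints in $[t_i-1,t_i+1]$, so it can be solved exactly. ∎

Below, $M\ge10d$ is a sufficiently large polynomial in $d/\gamma$.

**Lemma A.2.** *Let $Q$ be $\delta$-coarse, $B$ orthogonal and $h\ge10\delta/\gamma$. There is a $C^1$ map $I=I_{B,h}$ such that:*

1. *$\|I(x)-Q(x)\|\le3\sqrt d\,h$;*
2. *$\|DI(x)Be_i\|\le\ell$ for all $i$, and hence $\|DI(x)\|_F\le\ell\sqrt d$;*
3. *$DI$ is $(M/h)$-Lipschitz in the Frobenius norm;*
4. *on any ball of radius $h/M$, both $I$ and $DI$ are computed from the same $d+1$ values of $Q$.*

*Proof.* Let $\lambda_v$, $v\in\mathbb Z^d$, be the piecewise affine hat functions of the triangulation. With $\zeta=\gamma/10$, define
$$I(x)=\sum_v\lambda_v\big(\rho(B^\top x/h)\big)\,Q(hBv).$$
If $M\ge8/\eta$, a ball of radius $h/M$ is sent into one closed simplex, where all $\lambda_v$ are affine. The weights are therefore $C^1$. Being nonnegative, they have zero gradient wherever they vanish. It suffices to query vertices of positive weight, which proves part 4.

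Each such vertex satisfies $\|hBv-x\|\le2\sqrt d\,h$, which proves part 1.

On the ball, $DI\,B=E\,D\rho$, where $E$ is constant and its $i$-th column has the form
$$\frac{Q(hB(v+e_i))-Q(hBv)}h.$$
These columns have norm at most $1+\zeta$. Lemma A.1 now gives part 3, and also part 2 because $(1+\zeta)^2\le\ell$. ∎

### A.2 A Partition of Unity

We use the shifted cubes of Kolmogorov and Ostrand (Ostrand, 1965). For $n=0,\dots,d$, family $n$ consists of the cubes of side $r$ with centers in
$$r\Big(\mathbb Z^d+\frac n{d+1}(1,\dots,1)\Big).$$
Let $v_n(x)$ be the distance from $x$ to the cube boundaries of family $n$, and put $w=r/(2(d+1))$. Each of the $d$ coordinates of $x$ is at distance less than $w$ from the boundaries of at most one family. Hence
$$\max_nv_n(x)\ge w.\tag{4}$$

**Lemma A.3.** *There is a nonnegative $C^1$ partition of unity $\{\varphi^r_c\}$, with $\varphi_c^r$ supported in the cube centered at $c$, such that $\sum_c\|\nabla\varphi^r_c\|\le M/r$ and each $\nabla\varphi^r_c$ is $(M/r^2)$-Lipschitz. Every ball of radius $r/M$ meets at most $d+1$ supports.*

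*Proof.* Take a $C^1$ piecewise quadratic cutoff $\chi$ that equals $1$ for $|s|\le r/2-w$ and $0$ for $|s|\ge r/2-w/2$. Let $\chi_c(x)=\prod_i\chi(x_i-c_i)$. By (4), $\sum_c\chi_c\ge1$, so we may set $\varphi^r_c=\chi_c/\sum_{c'}\chi_{c'}$. Supports in one family are at distance at least $w$. The derivative bounds follow from $|\chi'|\le C/w$ and $|\chi''|\le C/w^2$. ∎

### A.3 Proof of Theorem 3.2

The bound on $\log(\varepsilon/\delta)$ is immediate. Since $h_k\ge\Lambda\delta\ge10\delta/\gamma$, Lemma A.2 applies at every level.

**The bases remain valid throughout their cubes.** By Lemmas A.2 and A.3, $J_j$ is Lipschitz in the Frobenius norm with constant
$$M/h_j+\ell\sqrt d\,M/r_j\le2M/h_j.$$
For $k\ge2$, it follows that $A_{k-1}$ is $(2M/h_{k-1})$-Lipschitz. If $\varphi_c^{r_k}(x)>0$, then $\|x-c\|\le\sqrt d\,h_{k-1}/(2\Lambda)$. Therefore
$$\Delta(A_{k-1}(x),B_{k,c})\le\xi+\frac{2dM}\Lambda\le2\xi.\tag{5}$$
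For $k=1$ the defect is zero.

**The averages approach the operator norm ball.** Fix $x$, and write $A=A_{k-1}(x)$ and $U=A-\Pi A$. The singular value decomposition gives $\langle U,\Pi A\rangle=\ell\|U\|_*$. For each $c$ with $\varphi_c^{r_k}(x)>0$, Lemma A.2 and (5) give
$$\langle U,DI_{k,c}(x)\rangle\le\ell\sum_i\|UB_{k,c}e_i\|\le\langle U,\Pi A\rangle+2\ell\xi.$$
Averaging over $c$ yields
$$\langle U,J_k(x)-\Pi A\rangle\le\tfrac52\xi.\tag{6}$$
Let $a_k=\|A_k(x)-\Pi A_k(x)\|_F$, so that $a_k\le\|A_k(x)-\Pi A\|_F$. We have
$$k\big(A_k(x)-\Pi A\big)=(k-1)U+\big(J_k(x)-\Pi A\big),$$
and $\|J_k(x)-\Pi A\|_F^2\le4\ell^2d\le7d$. By (6),
$$k^2a_k^2\le(k-1)^2a_{k-1}^2+5\xi(k-1)+7d.$$
Summing over $k$, we obtain
$$a_S^2\le\frac52\xi+\frac{7d}S\le\Big(\frac1{16}+\frac7{40}\Big)\gamma^2\le\frac{\gamma^2}4.$$
Thus $\|A_S(x)\|\le\ell+\gamma/2=1+3\gamma/4$.

**Blending has a small effect.** Since $\sum_c\nabla\varphi_c^{r_k}=0$,
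$$DY_k(x)-J_k(x)=\sum_c\big(I_{k,c}(x)-Q(x)\big)\nabla\varphi_c^{r_k}(x)^\top.$$
This has norm at most $3\sqrt d\,M/\Lambda\le\gamma/4$. Averaging over $k$ proves $\|DY(x)\|\le1+\gamma$.

Differentiate $\sum_cI_{k,c}(\nabla\varphi_c^{r_k})^\top$ almost everywhere and use the same cancellation. This bounds the Lipschitz constant of $DY_k$ by
$$\frac{2M}{h_k}+\frac{\ell\sqrt d\,M}{r_k}+\frac{3(d+1)\sqrt d\,h_kM}{r_k^2}\le\frac{4M}{h_k}\le\frac1\delta.$$
Part 1 follows. Part 2 holds because $Y(x)$ is a convex combination of vectors within $3\sqrt d\,h_1\le\varepsilon$ of $Q(x)$.

**The recursion stays small.** Level $j$ is evaluated only at $x$ and at centers of finer levels. Such a center is reached from $x$ by moving repeatedly to the center of a containing cube, at strictly decreasing levels above $j$. All these points therefore lie within distance
$$\sum_{k>j}\frac{\sqrt d\,r_k}2\le\sqrt d\,r_{j+1}=\frac{\sqrt d\,h_j}\Lambda\le\frac{h_j}M$$
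of $x$. By Lemma A.3, at most $d+1$ cubes of level $j$ occur in the entire computation. By Lemma A.2, each needs at most $d+1$ values of $Q$. This gives $S(d+1)^2$ values and at most $1+S(d+1)$ evaluation points.

**The bases can be computed.** Apply Jacobi's method with largest pivot to $A^\top A$, where $A=A_{k-1}(c)$. For $d\ge2$, each rotation multiplies the squared off-diagonal Frobenius norm by at most $1-2/(d(d-1))$ (Golub and Van Loan, 2013, Section 8.5). Polynomially many rotations give an orthogonal $B$ and a nonnegative diagonal $N$ with
$$\|A^\top A-BNB^\top\|\le\theta:=(\xi/(2d))^2.$$
For positive semidefinite matrices, $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$ (Bhatia, 1997, Theorem X.1.1). The defect depends on $A$ only through $(A^\top A)^{1/2}$, and $\Delta(BN^{1/2}B^\top,B)=0$. Hence $\Delta(A,B)\le2d\sqrt\theta=\xi$. ∎

### A.4 Proof of Corollary 3.3

The point $y^*(z)$ minimizes the $(1/\beta)$-strongly convex function $G(y)+\|y-\beta z\|^2/(2\beta)$. It lies in the ball of radius $\beta L$ about $\beta z$, on which this function oscillates by at most $3\beta L^2$.

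The ellipsoid method on a ball reduces the optimality gap to a fraction $\theta$ of the oscillation in $O(d^2\log(2/\theta))$ oracle calls (Bubeck, 2015, Section 2.2). By strong convexity, $O(d^2\log(2+L/\delta))$ calls give $y^*(z)$ within $\beta\delta/4$. This defines a deterministic map $Q$ within $\delta/2$ of $P$.

Theorem 3.2 gives $Y$ with $\|Y-P\|\le2\varepsilon$. Substituting $Y$ for $P$ in (1) proves the alternative statement. Substituting $Y/(1+\gamma)$ gives the exact constants. The error bound (2) follows from $\|P(x)\|\le\|x\|+2L$. ∎

## B Expressive Power

**Lemma B.1.** *Let $Y:\mathbb R^d\to\mathbb R^m$ have an $H$-Lipschitz Jacobian, with $H\ge1$. Suppose $Y$ is computable at rational points to any requested precision, in time polynomial in a size parameter $s\ge d+m$ and the bit lengths. For $0<\theta<1$, one can construct in time $\mathrm{poly}(s,\log H,\log(1/\theta))$ a ReLU network $\mathcal N$ with*
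$$\|\mathcal N-Y\|\le\theta\sqrt m,\qquad\|D\mathcal N-DY\|\le2\theta\sqrt m\quad\text{a.e. on }[0,1]^d.$$

*Proof.* Use the cubes of Appendix A.2, with $r$ a power of two between $\theta/(40d^2H)$ and $\theta/(20d^2H)$. From the index of a cube with center $c$, a polynomial-size Boolean circuit computes, by finite differences, an affine map $T_c$ with binary coefficients such that on this cube
$$\|T_c-Y\|\le dHr^2,\qquad\|DT_c-DY\|\le\theta.$$
Let $c_n(x)$ be the center of a cube of family $n$ containing $x$. Define each output coordinate by
$$\mathcal N_j(x)=\max_{0\le n\le d}\big\{T_{c_n(x),j}(x)+\theta v_n(x)\big\}.\tag{7}$$
By (4) and $2dHr^2<\theta w/2$, only families with $v_n(x)>w/2$ can attain the maximum. Hence $\mathcal N_j$ is continuous and piecewise affine. Almost everywhere, its gradient is that of a maximizing term. Since $v_n$ is 1-Lipschitz, the two bounds follow.

It remains to realize (7) by a network. Each $v_n$ is a minimum of $d$ sawtooth functions, which are computed exactly by iterating the tent map (Telgarsky, 2016). Steep ramp functions extract the bits of the cube index exactly whenever $v_n\ge w/4$. ReLU gates simulate the Boolean circuit exactly on binary inputs. The identity $ax_i=\max(x_i+a-1,0)$, valid for $a\in\{0,1\}$ and $x_i\in[0,1]$, then evaluates $T_c(x)$ exactly.

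Let $Z\ge1$ bound the coordinates of every $T_c$ on its cube. Clip the computed value to $[-Z,Z]$, and subtract $(12Z/w)\max(w/2-v_n,0)$ from the $n$-th term. Terms with $v_n<w/4$ fall below $-Z$, whatever bits were extracted. Other terms can only decrease, and the maximizing terms are unchanged. The resulting network computes (7). ∎

**Proof of Theorem 3.4.** We may assume that $\gamma$ and $\varepsilon$ are powers of two. Extend $P$ to $\mathbb R^d$ by projecting onto the cube. Define $Q$ by projecting, rounding and applying the circuit, so that $\|Q-P\|\le(\sqrt d+1)2^{-b}$.

For each part, we construct a map $Y$ satisfying the hypotheses of Lemma B.1, with polynomial $\log H$, such that on the cube
$$\|DY\|\le1+\gamma/2,\qquad\|Y-P\|\le\varepsilon/2.$$
We then apply that lemma with $\theta=\gamma\varepsilon/(4m)$ and precompose with the projection onto the cube.

*Part 2.* Take $Y$ from Theorem 3.2 with parameters $\gamma/2$ and $\varepsilon/4$. We must check computability in the bit model. The map $\rho$ is approximated by bisection in (3). Kuhn's interpolant is Lipschitz and can be evaluated exactly at rational points. Thus $I_{B,h}$ is computable to any precision for rational $B,h$. So is $DI_{B,h}$, by finite differences and Lemma A.2(3).

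To choose $B_{k,c}$, approximate $A_{k-1}(c)$ by a fixed procedure to a fixed inverse polynomial precision. Then run Jacobi's method with each rotation replaced by a sufficiently close rational rotation. The positive tolerance $\xi$ absorbs both errors. This rule depends only on $(k,c)$, and it gives exactly orthogonal matrices whose bit length is bounded by one polynomial at all levels. The count in Appendix A.3 now gives polynomial time.

*Part 1.* Put $a=\varepsilon/(4d)$, $h=a\gamma/(40d)$ and $I=I_{\mathrm{Id},h}$. The assumption on $b$ allows us to apply Lemma A.2, and $\|I-P\|\le4\sqrt d\,h$. Let $u$ be uniform on $[-a,a]^d$. Integrating along coordinate $i$ gives
$$\|\mathbb E\,\partial_i(I-P)(x+u)\|\le4\sqrt d\,h/a.$$
Hence $\|\mathbb E\,DI(x+u)\|\le1+\gamma/10$.

Let $Y(x)=N^{-1}\sum_{n\le N}I(x+u_n)$, with independent copies $u_n$ of $u$. Then $\|Y-P\|\le\sqrt d(a+4h)\le\varepsilon/2$. The entries of $DI$ are bounded by $2$, and $DI$ is $(M/h)$-Lipschitz. Apply Hoeffding's inequality to each entry, and take a union bound over a $\gamma h/(20M)$-net of the cube. For some $N=\mathrm{poly}(d,m,1/\gamma,\log(1/\varepsilon))$, this gives shifts for which $\|DY\|\le1+0.3\gamma$ throughout the cube. Rounding the shifts to polynomially many bits keeps the required bounds. ∎

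**Proof of Corollary 3.5.** The epigraph of a ReLU input convex network has a linear programming description with one variable per unit (Amos et al., 2017). So $y^*$ solves a rational convex quadratic program and is computable to $b$ bits in polynomial time (Grötschel et al., 1988). Apply Theorem 3.4(2) to $P$, divide by $1+\gamma$, and substitute in (1). ∎

## C Lower Bounds

### C.1 Proof of Theorem 3.6

The divergence theorem shows that the mean of $\operatorname{tr}D\mathcal S(\mathrm{id})$ over the unit ball is $d$ times the mean of $\langle\mathcal S(\mathrm{id})(x),x\rangle$ over the sphere. It is therefore at least $d/2$.

Almost everywhere, all weights are differentiable, and $\nabla w_z=0$ whenever $w_z=0$. Choose such a point $x_0$ at which
$$W=\sum_{z\in Z_0}z\,\nabla w_z(x_0)^\top\quad\text{satisfies}\quad\operatorname{tr}W\ge d/2,$$
where $Z_0$ is the set of points with nonzero weight. Then $2\le|Z_0|\le T$. The core $G=0$ gives $\|W\|\le K$.

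We use a Gaussian test direction, as in Johnson and Lindenstrauss (1984). For a standard Gaussian vector $a$, put
$$\mu(a)=\max_{z\ne z'\in Z_0}\frac{|\langle a,z-z'\rangle|}{\|z-z'\|},\qquad A=\frac{aa^\top}{\|a\|\mu(a)}.$$
The matrix $A$ is nonexpansive on $Z_0$. For $z\in Z_0$, define
$$y_z=\tfrac12(z+Az),\qquad g_z=\tfrac12(z-Az),\qquad G_z=\tfrac12\langle g_z,y_z\rangle.$$
Since $\langle g_z,y_{z'}\rangle$ is symmetric in $z,z'$,
$$G_{z'}-G_z-\langle g_z,y_{z'}-y_z\rangle=\tfrac18\big(\|z'-z\|^2-\|A(z'-z)\|^2\big)\ge0.$$
Thus the core $G(y)=\max_{z\in Z_0}\{G_z+\langle g_z,y-y_z\rangle\}$ has $g_z\in\partial G(y_z)$. As $y_z+g_z=z$, it follows that $y^*(z)=y_z$.

Consequently $D\mathcal Sy^*(x_0)=(W+AW)/2$, and so $\|AW\|\le3K$. This means $\|W^\top a\|\le3K\mu(a)$. The Gaussian tail bound gives $\mathbb E\mu(a)^2\le C\log(2T)$. Hence
$$\frac d2\le\mathbb E\,a^\top Wa\le3K\,\mathbb E\big[\|a\|\mu(a)\big]\le CK\sqrt{d\log(2T)}.\qquad∎$$

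### C.2 Proof of Theorem 3.7

Choose independently a Haar orthogonal matrix $O=(u_1,\dots,u_d)$, a vector $\omega$ uniform in the ball of radius $1/50$ in $\mathbb R^{d/2}$, and $x$ uniform in the unit ball. Let $\hat y$ be the output map and $J=D\hat y(x)$. Put
$$\Sigma=\mathrm{Id}-2\sum_{i\le d/2}u_iu_i^\top,$$
which has norm one and trace zero. We bound $\mathbb E\operatorname{tr}(\Sigma J)$ in two ways.

**Accuracy forces correlation.** In the basis $O$, we have $y_i^*=x_i-\operatorname{clip}(x_i-\omega_i)$ for $i\le d/2$, with clipping to $[-d^{-1/2},d^{-1/2}]$. The other coordinates are unchanged.

Let $X$ be $\sqrt d$ times a coordinate of a uniform point on the sphere. Then $\mathbb EX^2=1$ and $\mathbb EX^4\le3$. Since $\min(X^2,|X|)\ge X^2-\frac4{27}X^4$, the spherical mean of $\langle\Sigma x,y^*(x)\rangle$ is at least
$$\tfrac12\,\mathbb E\min(X^2,|X|)-\|\omega\|\ge\tfrac5{18}-\tfrac1{50}.$$
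Replacing $y^*$ by $\hat y$ loses at most $1/10$. The divergence theorem gives
$$\mathbb E\operatorname{tr}(\Sigma J)\ge d/8.\tag{8}$$

**At most $T$ kinks are touched.** Say that index $i$ is *touched* if $\langle u_i,q_t\rangle=\omega_i$ for some query $q_t$. Fix $x$, $O$, and one of the finitely many arrays of signs of $\langle u_i,q_t\rangle-\omega_i$. Given this array, the subgradients are fixed, and the whole run depends on $\omega$ only through $T$ linear forms.

On an affine level set of these forms, the queries are fixed. Among any $T+1$ coordinates of $\omega$, at least one is nonconstant on this set. So those $T+1$ indices are all touched only on a null subset. By Fubini's theorem, at most $T$ indices are touched almost surely.

**The remaining directions are hidden.** Condition on $x$ and $\omega$. At each step, reveal $O^\top q_t$, then the returned subgradient $g_t$, and then the vectors $u_i$ of the touched indices. Each revelation has the form $O^\top z$ or $Oz$ for a vector $z$ already known.

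Let $V$ be the span of all $q_t$, all $g_t$ and the touched $u_i$, so that $\dim V\le3T$. By induction and Haar invariance, $O$ is conditionally uniform on a coset of the orthogonal group fixing $V$ pointwise. If $R$ is uniform in that group, then $(x,\omega,RO)$ has the same law as $(x,\omega,O)$.

The cores defined by $O$ and $RO$, and their oracles, agree near every $q_t$. Indeed, they have the same value, returned subgradient and kink normals there. The queries are Borel functions of the input, so they are approximately continuous at almost every $x$. The two runs therefore coincide on a set of inputs of density one at $x$, which includes $x$. Both output maps are almost surely differentiable at $x$, so their Jacobians agree. It follows that
$$\mathbb E\operatorname{tr}(\Sigma J)=\mathbb E\operatorname{tr}(\bar\Sigma J),\qquad\bar\Sigma=\mathbb E_R\,R\Sigma R^\top.$$

The matrix $\bar\Sigma$ is block diagonal for $V\oplus V^\perp$. Its first block has nuclear norm at most $\dim V$. Its second block is scalar and the total trace is zero, so the same bound holds for that block. Hence $\|\bar\Sigma\|_*\le6T$. Together with (8), this gives $d/8\le6TK$. ∎
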